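# A Short Proof of Bootstrap Consistency for Dynamic Conditional Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms often compare two policies by switching between them over many time intervals. Li, Shi, Lu, Li and Zhu (2023) proposed a residual bootstrap test for the conditional quantile treatment effect (CQTE) in such experiments, and bounded its error using high-dimensional Gaussian approximation. In this paper, we give a self-contained proof that uses only the one-dimensional Berry–Esseen theorem, convexity and classical probability inequalities. It improves the error bound from $\sqrt n h^2+\sqrt n/m+n^{-1/8}$ to $\sqrt n h^2+n^{-1/4+\eta}$, uniformly over quantile levels and for horizons $m$ of any polynomial order at least $\sqrt n$. We also show that the original statement needs a correction. It omits a lower bound on the variance and a condition that makes the bootstrap variance correct, and we give a counterexample for each omission. Finally, we show that resampling whole days removes the need for the second condition.

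## 1 Introduction

In an A/B experiment on a ridesharing platform, the current policy affects both the current outcome and the later state of the market. Outcomes are often heavy-tailed, which makes quantiles a natural basis for comparison. Li et al. (2023) study this problem with $n$ independent days of $m$ intervals each. They fit a quantile regression and a state regression in every interval, smooth the coefficients with bandwidth $h$, and combine them into an estimator $T_\tau$ of $\mathrm{CQTE}_\tau$. Critical values come from a residual bootstrap replicate $T^b_\tau$.

Their main result, Theorem 1, concerns the bootstrap error
$$
\mathcal E_\tau=\sup_z\big|\mathbb P(T_\tau-\mathrm{CQTE}_\tau\le z)-\mathbb P(T^b_\tau-T_\tau\le z\mid \mathrm{Data})\big|.
$$
It asserts that if $h=o(n^{-1/4})$, $mh\to\infty$ and $m\asymp n^{c_2}$ with $1/2<c_2<3/2$, then with probability tending to one
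$$
\sup_{\tau\in[\varepsilon,1-\varepsilon]}\mathcal E_\tau\le C\big(\sqrt n h^2+\sqrt n/m+n^{-1/8}\big).\tag{1}
$$

A proof faces two challenges. The first is that $T_\tau$ is a nonlinear function of a diverging number of estimated coefficients. The second is that the quantile loss is not smooth, and its expectation under the discrete bootstrap law is not smooth either.

### 1.1 Related work

Li et al. (2023) compare the vector of all estimation errors with Gaussian multiplier analogues, following Chernozhukov et al. (2013). They refer to Luo et al. (2024) for the main comparison bounds, and to Koenker and Portnoy (1987) for parts of a Bahadur representation. Yu et al. (2026) recently used the same Gaussian approximation theory to obtain the rate in (1) for an average treatment effect. We know of no other proof of (1). Our statement numbers and comments refer to the May 2023 arXiv version of Li et al.

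Our paper also draws on the literature for a single quantile regression. De Angelis et al. (1993) found the rate $n^{-1/4}$ for the residual bootstrap in median regression, and Hahn (1995) proved bootstrap consistency for fixed and random designs. It is well known that plain residual resampling does not accommodate heteroscedasticity; see Feng et al. (2011) and Hagemann (2017) for alternatives.

Our two lemmas adapt classical ideas: the oscillation bound of Bahadur (1966), and the convexity method of Pollard (1991) and Hjort and Pollard (1993). The notation $\prec$ is adapted from Erdős et al. (2013). The backward recursion in Step 3 of the proof is the usual adjoint recursion of control theory.

### 1.2 Contributions

First, we reduce the problem to one dimension. After averaging over time, the error from estimating the state equation is of lower order, because its leading term is a martingale. What remains is an average of $n$ independent real variables. The nonsmooth loss is handled by one oscillation lemma used twice, where the conclusion for the data supplies the hypothesis for the bootstrap sample. No Gaussian comparison, auxiliary multiplier statistic or external Bahadur representation is needed.

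Second, we correct the statement. The bound (1) cannot be proved exactly as printed, as the examples of Section 4 show. The original argument relies on two conditions that the theorem does not list. Its Gaussian comparison needs a variance bounded away from zero. Its Lemma 1 expands the expected score using the marginal error density, as one does for errors independent of the covariates, and uses a bound on the derivative of that density. Under these conditions we prove (1), with a better rate and without the restriction $c_2<3/2$. Without independence, we determine the leading term of $\mathcal E_\tau$.

Third, we show that the same proof covers a bootstrap of whole days, for which independence is unnecessary.

### 1.3 Organization of the paper

Section 2 recalls the models and the test. Section 3 states the theorems, Section 4 gives the counterexamples, and Section 5 concludes. The assumptions are listed in Appendix A and all proofs are in Appendix B.

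## 2 Testing CQTE in temporally dependent experiments

### 2.1 VCDP models

The days $X_1,\dots,X_n$ are independent copies of $X=(S_t,A_t,Y_t)_{t\le m}$. Here $S_t\in\mathbb R^d$ is the state, with $d$ fixed, $A_t\in\{0,1\}$ is the treatment and $Y_t$ is the outcome. Put $Z_t=(1,S_t^\top,A_t)^\top$. The varying coefficient decision process (VCDP) models are
$$
Y_t=Z_t^\top\theta_t(U_t),\qquad S_{t+1}=\Theta_tZ_t+E_{t+1},
$$
where $\theta_t=(\beta_{0t},\beta_t^\top,\gamma_t)^\top$ and $\Theta_t=[\phi_{0t}\ \ \Phi_t\ \ \Gamma_t]$.

Each rank variable $U_t$ is uniform on $(0,1)$ and independent of $Z_t$, and $u\mapsto Z_t^\top\theta_t(u)$ is strictly increasing. Hence $e_t(\tau)=Y_t-Z_t^\top\theta_t(\tau)$ has conditional $\tau$-quantile zero. Treatments are set by the design, and the innovations satisfy
$$
\mathbb E(E_{t+1}\mid V,E_2,\dots,E_t)=0,\qquad V=(S_1,A_1,\dots,A_m).
$$
Li et al. take independent innovations and a common rank $U_t=U$. We allow any dependence among the $U_t$.

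The estimand is
$$
\mathrm{CQTE}_\tau=\sum_{t=1}^m a_t^\top\theta_t(\tau),\qquad a_t=(0,v_t^\top,1)^\top,\qquad v_1=0,\quad v_{t+1}=\Theta_ta_t .\tag{2}
$$
To see its causal meaning, consider a common rank independent of the initial state and the innovations, and condition on the latter. The cumulative outcome under a constant policy is increasing in $U$ under the monotonicity assumption of Li et al., so its $\tau$-quantile is its value at $U=\tau$. The states under the two constant policies differ by $v_t$, so the two quantiles differ by (2).

### 2.2 Estimation and inference procedures

Let $\hat\theta_t(\tau)$ be any minimizer of $\sum_i\rho_\tau(Y_{it}-Z_{it}^\top u)$, where $\rho_\tau(x)=x(\tau-1\{x<0\})$. Let $\hat\Theta_t$ be the least squares estimator of $\Theta_t$. For an array $x=(x_t)$, define
$$
(Wx)_t=\frac{\sum_jK_{tj}x_j}{\sum_jK_{tj}},\qquad K_{tj}=K\Big(\frac{j-t}{mh}\Big),
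$$
with sums over the indices at which $x$ is defined. The statistic $T_\tau$ is (2) evaluated at $\tilde\theta=W\hat\theta$ and $\tilde\Theta=W\hat\Theta$.

The bootstrap resamples entire residual paths. Put $\hat e_{jt}=Y_{jt}-Z_{jt}^\top\tilde\theta_t(\tau)$ and $\hat E_{j,t+1}=S_{j,t+1}-\tilde\Theta_tZ_{jt}$. Draw $I_1,J_1,\dots,I_n,J_n$ independently and uniformly from $\{1,\dots,n\}$. Keep the initial state and treatments $V_i$ of day $i$, and generate
$$
S^b_{i,t+1}=\tilde\Theta_tZ^b_{it}+\hat E_{J_i,t+1},\qquad Y^b_{it}=Z_{it}^{b\top}\tilde\theta_t(\tau)+\hat e_{I_i,t}.
$$
Repeating the estimation on this sample gives $T^b_\tau$. The hypothesis $\mathrm{CQTE}_\tau\le0$ is rejected when $T_\tau$ exceeds the upper $\alpha$-quantile of the conditional law of $T^b_\tau-T_\tau$.

## 3 Asymptotic properties

Fix any $\varepsilon\in(0,1/2]$ and let $\mathcal T=[\varepsilon,1-\varepsilon]$. Let $f_t(\cdot\mid Z_t)$ be the conditional density of $Y_t$. Suppressing $\tau$, put $\psi_t=\tau-1\{U_t\le\tau\}$ and
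$$
\Sigma_t=\mathbb EZ_tZ_t^\top,\qquad D_t=\mathbb E\big[f_t(Z_t^\top\theta_t\mid Z_t)Z_tZ_t^\top\big],\qquad \bar f_t=(D_t)_{11}.
$$
Let $(\psi'_t)_t$ be a copy of $(\psi_t)_t$ that is independent of $X$, and define
$$
\xi=\frac1m\sum_ta_t^\top D_t^{-1}Z_t\psi_t,\qquad \xi_*=\frac1m\sum_ta_t^\top(\bar f_t\Sigma_t)^{-1}Z_t\psi'_t .
$$
Denote their variances by $\sigma_\tau^2$ and $\sigma_{*\tau}^2$. Let $\mathcal N_\tau$ be the Kolmogorov distance between $N(0,\sigma_\tau^2)$ and $N(0,\sigma_{*\tau}^2)$.

**Theorem 1.** *Let Assumptions 1–5 hold, with $h=o(n^{-1/4})$, $mh\to\infty$ and $m\asymp n^{c_2}$ for some $c_2\ge1/2$. Suppose that $\sigma_\tau$ and $\sigma_{*\tau}$ are bounded away from zero, uniformly in $n$ and $\tau\in\mathcal T$. Then for every $\eta>0$ there is a constant $C$ such that, with probability tending to one,*
$$
\sup_{\tau\in\mathcal T}|\mathcal E_\tau-\mathcal N_\tau|\le C\big(\sqrt nh^2+n^{-1/4+\eta}\big).
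$$
*In particular, suppose that for each $\tau$ the error path $(e_t(\tau))_t$ is independent of $(Z_t)_t$. Then $\sigma_{*\tau}=\sigma_\tau$ and, with probability tending to one,*
$$
\sup_{\tau\in\mathcal T}\mathcal E_\tau\le C\big(\sqrt nh^2+n^{-1/4+\eta}\big).\tag{3}
$$

Taking $\eta=1/8$ in (3) gives (1). Both variances are bounded above, so $\mathcal N_\tau\asymp|\sigma_\tau-\sigma_{*\tau}|$. For nondegenerate variances, therefore, (1) holds if and only if $\sup_\tau|\sigma_\tau-\sigma_{*\tau}|$ is at most of the order of its right side.

Next, let $T^\dagger_\tau$ be the statistic computed from the resampled days $X_{J_1},\dots,X_{J_n}$.

**Theorem 2.** *Let Assumptions 1–5 hold, let $m$ and $h$ be as in Theorem 1, and let $\sigma_\tau$ be uniformly bounded away from zero. Then (3) holds with $T^\dagger_\tau$ in place of $T^b_\tau$, whether or not the errors are independent of the covariates.*

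## 4 Counterexamples

In both examples $m$ is even, $d=1$, and the $S_t$ are independent standard normal variables, so that $\Theta_t=0$. The variables $\epsilon_t$ are jointly Gaussian and standard, with common correlation $\varrho\in(0,1]$. In the *daily design*, the treatment sequence is $00\ldots0$ or $11\ldots1$ with equal probabilities. In the *alternating design*, it is $0101\ldots$ or $1010\ldots$ with equal probabilities. States, treatments and $(\epsilon_t)$ are mutually independent. We use the triangular kernel and $\tau=1/2$, which lies in every nonempty interval $[\varepsilon,1-\varepsilon]$.

The value $\varrho=1$ gives the common rank of Li et al. Values $\varrho<1$ give the positive joint error densities at distinct times required by their Assumption 2. These two requirements cannot hold together, since a common rank gives all errors the same sign. The examples work under either one.

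**Example 1 (errors that depend on the treatment).** Let $Y_t=(1+A_t)\epsilon_t$, so that $\mathrm{CQTE}_{1/2}=0$. Under the daily design,
$$
\sigma^2_\tau\to10\arcsin\varrho,\qquad \sigma_{*\tau}^2\to\tfrac{64}{9}\arcsin\varrho .
$$
Thus $\mathcal E_{1/2}$ tends in probability to a positive constant, and (1) fails. Under the alternating design, the test rejects the true null hypothesis with probability tending to $1/2$, at every nominal level.

**Example 2 (vanishing variance).** Let $Y_t=A_t\gamma(t/m)+\epsilon_t$ with $\gamma(s)=s-s^2/2$. Take $m\asymp n$ and $h=n^{-3/10}$. The errors are independent of the covariates. Nevertheless, under the alternating design, $\mathcal E_{1/2}\to1$ in probability.

## 5 Discussion

The statistic is a scalar average over time, so its normal approximation is a one-dimensional problem even when $m$ diverges. The price of a long horizon is only a union bound.

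The two corrections matter in applications. Treatment effects that vary across quantiles make the errors depend on the treatment, and Theorem 2 is then the relevant result. Rapid alternation can cancel a shared daily effect, after which smoothing bias may dominate the sampling error. Our theorems do not cover that regime, and Example 2 shows that (1) cannot hold there in general. We have not treated the spatiotemporal extension.

## Appendix A. Regularity assumptions

All bounds are uniform in $n$, $t$ and $\tau\in\mathcal T$.

**Assumption 1.** $K$ is a symmetric Lipschitz probability density on $[-1,1]$, and is zero elsewhere.

**Assumption 2.** The density $f_t(y\mid Z_t)$ is bounded, Lipschitz in $y$, and bounded away from zero at $y=Z_t^\top\theta_t(\tau)$.

**Assumption 3.** The $Z_t$ are sub-Gaussian, and the eigenvalues of $\Sigma_t$ are bounded away from zero.

**Assumption 4.** $\theta_t(\tau)$ and $\Theta_t$ are the values at $t/m$ of functions on $[0,1]$ that are bounded together with their first two derivatives.

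**Assumption 5.** The maximum absolute row sum of $\Phi_t$ is at most some $q<1$.

Assumptions 1 and 3–5 are those of Li et al., with the uniformity made explicit. For errors independent of the covariates, Assumption 2 concerns the marginal error density. Its Lipschitz condition is not in their list, but is used in the proof of their Lemma 1. We do not need their conditions on joint densities or on smoothness of the density in time.

Assumption 2 makes $Z_t^\top\theta_t(\tau)$ Lipschitz in $\tau$. By Assumption 3, $\theta_t(\tau)$ is then Lipschitz in $\tau$ as well.

## Appendix B. Proofs of the theorems

**Notation.** Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data. Events $\Omega_\tau$ hold *with high probability* (w.h.p.) if
$$
\mathbb E\sup_{\tau\in\mathcal T}\mathbb P^*(\Omega_\tau^c)=O(n^{-L})\quad\text{for every }L,
$$
uniformly in any further indices. Polynomially many such events can be intersected. Events that depend only on the data then hold for all $\tau$ at once. In general, Markov's inequality gives $\sup_\tau\mathbb P^*(\Omega_\tau^c)\le1/n$ with probability tending to one.

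Write $\zeta\prec r$, or $\zeta=O_\prec(r)$, if $|\zeta|\le n^\eta r$ w.h.p. for every $\eta>0$. The phrase "$\zeta(u)\prec r(u)$ for all $u$" means $\sup_u|\zeta(u)|/r(u)\prec1$. A plain $O(\cdot)$ is a deterministic bound. For arrays, put
$$
\|x\|_\infty=\max_t|x_t|,\qquad \|x\|_1=\frac1m\sum_t|x_t|,\qquad \langle B,x\rangle=\frac1m\sum_t\operatorname{tr}(B_t^\top x_t).
$$

**Classical inequalities.** We use four results (Petrov, 1995; Burkholder, 1973; Massart, 1990). Let $k\ge2$.

- *Rosenthal.* For independent $\zeta_1,\dots,\zeta_n$,
$$\Big\|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big\|_{L^k}\le C_k\Big\{\Big(\sum_i\mathbb E|\zeta_i|^2\Big)^{1/2}+n^{1/k}\max_i\|\zeta_i\|_{L^k}\Big\}.$$
- *Burkholder.* For martingale differences $\zeta_1,\dots,\zeta_m$, we have $\|\sum_t\zeta_t\|_{L^k}\le C_k\sqrt m\max_t\|\zeta_t\|_{L^k}$.
- *Dvoretzky–Kiefer–Wolfowitz (DKW).* The empirical distribution function of $n$ i.i.d. variables satisfies $\mathbb P(\sup|F_n-F|>x)\le2e^{-2nx^2}$.
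- *Berry–Esseen.* For independent centered real $\zeta_i$ with $s^2=\sum_i\mathbb E\zeta_i^2>0$, the Kolmogorov distance between $\sum_i\zeta_i$ and $N(0,s^2)$ is at most $Cs^{-3}\sum_i\mathbb E|\zeta_i|^3$.

Suppose that the $\zeta_i$ are independent, that $\|\zeta_i\|_{L^k}\prec1$ for every $k$, and that $\mathbb E|\zeta_i|^2\prec s$ with $s\ge1/n$. Rosenthal's and Markov's inequalities, with $k$ large, give
$$
\frac1n\sum_i(\zeta_i-\mathbb E\zeta_i)\prec(s/n)^{1/2}.\tag{4}
$$
This applies under $\mathbb P$ to variables that do not depend on $\tau$, and under $\mathbb P^*$ without that restriction.

Next, let $g$ be a deterministic function such that $g(X_1,X_2)$ and $g(X_1,X_1)$ have bounded moments of every order. Then
$$
\frac1n\sum_ig(X_i,X_{J_i})\ \text{ and its }\mathbb P^*\text{-mean both equal }\ \mathbb Eg(X_1,X_2)+O_\prec(n^{-1/2}).\tag{5}
$$
Indeed, (4) under $\mathbb P^*$ replaces the average by its mean $n^{-2}\sum_{i,j}g(X_i,X_j)$. Now apply (4) to the sum over $j\ne i$ given $X_i$, and then to the sum over $i$.

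### Proof of Theorem 1

The proof has four steps. Step 1 shows that the state estimates contribute only lower order terms. Step 2 linearizes the quantile regressions, using Lemmas 1 and 2 at the end of this appendix. Step 3 reduces both statistics to scalar averages, and Step 4 applies the Berry–Esseen theorem. The lower bounds on the variances are used only after (17).

**Step 1: smoothing and the state equation.** The rows of $W$ sum to one. Its column sums are bounded, because $\sum_jK_{tj}\asymp mh$. At distance more than $mh$ from the endpoints the weights are symmetric, so the linear term of a Taylor expansion cancels exactly. Only $O(mh)$ indices remain, and there the bias is $O(h)$. Hence
$$
\|Wx-x\|_\infty\le Ch,\qquad \|Wx-x\|_1\le Ch^2\qquad\text{for }x=\theta\text{ and }x=\Theta.\tag{6}
$$

The $a_t$ are bounded by Assumption 5. Also $v_{t+2}-v_{t+1}=\Phi_{t+1}(v_{t+1}-v_t)+O(1/m)$, so $\sum_t|a_{t+1}-a_t|\le C$. If $j$ is farther than $2mh$ from the endpoints, then $W_{tj}=W_{jt}$ for all $t$. For such $j$, $|(W^\top a)_j-a_j|$ is at most the variation of $a$ on $[j-mh,j+mh]$. Summing over these $j$ and adding the $O(mh)$ others gives $\|W^\top a-a\|_1\le Ch$. Thus every array $x$ satisfies
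$$
|\langle a,Wx-x\rangle|\le Ch\|x\|_\infty.\tag{7}
$$

Call a random array $x$ *negligible* if
$$
\|x\|_\infty\prec n^{-1/4},\qquad \|x\|_1\prec n^{-1/2},\qquad \langle B,x\rangle=O(h^2)+O_\prec(n^{-3/4}),
$$
where the last bound holds for each deterministic $B$ with $\|B\|_\infty\le1$, with constants independent of $B$. Negligibility is preserved by addition and by $W$. It is also preserved by multiplying each $x_t$ by $M_t+O_\prec(n^{-1/4})$, with $M_t$ deterministic and bounded. By (6), $W\Theta-\Theta$ is negligible. We claim that
$$
\Delta:=\tilde\Theta-\Theta\quad\text{and}\quad\tilde\Theta^b-\Theta\quad\text{are negligible.}\tag{8}
$$

Let $Z^\circ_t(i,j)$ be the covariates obtained by running the true state equation with $V_i$ and the innovations of day $j$. Thus $Z_t^\circ(i,i)=Z_{it}$. Write $Z^\circ_{it}=Z^\circ_t(i,J_i)$. By Assumptions 3–5, the innovations and the $Z_t^\circ(i,j)$ have bounded moments of every order. Put
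$$
N_t=\frac1n\sum_iE_{i,t+1}Z_{it}^\top,\qquad N^\circ_t=\frac1n\sum_iE_{J_i,t+1}Z_{it}^{\circ\top}.
$$
Both are $O_\prec(n^{-1/2})$, by (4) and (5). For fixed $i$ and $j$, equal or not, the matrices $E_{j,t+1}Z_t^\circ(i,j)^\top$ are martingale differences in $t$. By Burkholder's inequality, their pairing with $B$ has $L^k$ norm $O(m^{-1/2})$. So (4) and (5) give
$$
\langle B,N\rangle,\ \langle B,N^\circ\rangle\prec(nm)^{-1/2}\le Cn^{-3/4}.
$$
Hence $N$ and $N^\circ$ are negligible. Since $\hat\Theta_t-\Theta_t=N_t\{\Sigma_t+O_\prec(n^{-1/2})\}^{-1}$, the array $\Delta=W(\hat\Theta-\Theta)+(W\Theta-\Theta)$ is negligible too. In particular, $\tilde\Phi$ satisfies Assumption 5 with constant $(1+q)/2$ w.h.p.

For the bootstrap, note that $\hat E_{j,t+1}=E_{j,t+1}-\Delta_tZ_{jt}$. Subtracting the recursions for $S^b$ and $S^\circ$ and iterating gives
$$
S^b_{it}-S^\circ_{it}=\sum_{k<t}\tilde\Phi_{t-1}\cdots\tilde\Phi_{k+1}\Delta_k\,(Z^\circ_{ik}-Z_{J_i,k}).\tag{9}
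$$
The coefficient matrices do not depend on $i$, and their norms sum to $O_\prec(n^{-1/4})$. Thus $Z^b_{it}-Z^\circ_{it}\prec n^{-1/4}$ and $Z^b_{it}\prec1$, for all possible values of $J_i$ at once.

The vector $Z_t$ is an affine function of $V$ plus a linear function of the innovations, and these two parts are uncorrelated. Therefore $\mathbb EZ^\circ_s(1,2)Z_t^\circ(1,2)^\top=\mathbb EZ_sZ_t^\top$. By (5),
$$
\frac1n\sum_iZ^b_{is}Z_{it}^{b\top}\ \text{ and its }\mathbb P^*\text{-mean both equal }\ \mathbb EZ_sZ_t^\top+O_\prec(n^{-1/4}).\tag{10}
$$

The bootstrap normal equations read
$$
(\hat\Theta^b_t-\tilde\Theta_t)\,\frac1n\sum_iZ^b_{it}Z^{b\top}_{it}
=N^\circ_t+\frac1n\sum_iE_{J_i,t+1}(Z^b_{it}-Z^\circ_{it})^\top-\Delta_t\,\frac1n\sum_iZ_{J_i,t}Z_{it}^{b\top}.
$$
The first term on the right is negligible. The second is $O_\prec(n^{-3/4})$ by (9), since (5) gives $n^{-1}\sum_iE_{J_i,t+1}(Z^\circ_{ik}-Z_{J_i,k})^\top\prec n^{-1/2}$ for $k<t$. In the third, the factor multiplying $\Delta_t$ is a bounded deterministic matrix plus $O_\prec(n^{-1/4})$, by (5) and (9). With (10), it follows that $\hat\Theta^b-\tilde\Theta$ is negligible. So is
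$$
\tilde\Theta^b-\Theta=W(\hat\Theta^b-\tilde\Theta)+W\Delta+(W\Theta-\Theta),
$$
which proves (8).

**Step 2: the quantile regressions.** Fix $t$ and drop it from the notation. Put
$$
G(u)=\frac1n\sum_iZ_i1\{Y_i\le Z_i^\top u\},\qquad \omega(x)=x^2+n^{-1/4}x+n^{-3/4}.
$$
The conditional density is bounded, so Lemma 1 applies to $(Z_i,Y_i)$ with $r=n$. Note that $G$ does not involve $\tau$. The map $\mathbb EG$ has a bounded Lipschitz derivative, which equals $D$ at $\theta$. Also $(x/n)^{1/2}$ is at most both $x+1/n$ and $\omega(x)$. Lemma 1 therefore gives
$$
G(u)-G(u')\prec|u-u'|+1/n\qquad\text{for all }|u|,|u'|\le n,\tag{11}
$$
and, for any data-dependent $u_0$ with $u_0-\theta\prec n^{-1/4}$,
$$
G(u_0+u)-G(u_0)-Du\prec\omega(|u|)\qquad\text{for all }|u|\le n/2.\tag{12}
$$

The function $g(u)=G(\theta+u)-\tau n^{-1}\sum_iZ_i$ is a subgradient of the average quantile loss at $\theta+u$. Since $(\mathbb EG)(\theta)=\tau\mathbb EZ$, Lemma 1 and (4) give $g(0)\prec n^{-1/2}$. By (12) and Lemma 2,
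$$
\delta:=\hat\theta-\theta=D^{-1}\frac1n\sum_iZ_i\psi_i+O_\prec(n^{-3/4}),\qquad \delta\prec n^{-1/2}.\tag{13}
$$
This holds for every $t$, so (6) gives $\tilde\theta-\theta\prec n^{-1/4}$.

For the bootstrap we first recenter the residuals. Let $\iota=(1,0,\dots,0)^\top$. The empirical distribution function of the $\hat e_j$ is $x\mapsto\iota^\top G(\tilde\theta+x\iota)$. By (11), its value at zero is $\tau+O_\prec(n^{-1/4})$. By (12), it crosses $\tau$ between $-n^{-1/4+\eta}$ and $n^{-1/4+\eta}$ w.h.p., for every small $\eta>0$. Hence its $\tau$-quantile $\kappa$ satisfies $\kappa\prec n^{-1/4}$.

Put $\check\theta=\tilde\theta+\kappa\iota$ and $\check e_j=\hat e_j-\kappa$, so that $Y_i^b=Z_i^{b\top}\check\theta+\check e_{I_i}$. The $\check e_j$ have empirical distribution function $H(x)=\iota^\top G(\check\theta+x\iota)$. Its jump at zero is $O_\prec(1/n)$ by (11). Together with (12), this gives
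$$
H(0)=\tau+O_\prec(1/n),\qquad H(x)=\tau+\bar fx+O_\prec(\omega(|x|))\quad\text{for all }|x|\le n/2.
$$

Now apply Lemma 1 under $\mathbb P^*$ to $(Z_i^b,\check e_{I_i})$, with $r=1$. Its hypothesis follows from (11), because $\check e_{I_i}$ is independent of $Z^b_i$ and $Z_i^b\prec1$. The bootstrap subgradient at $\check\theta+u$ is
$$
g^b(u)=\frac1n\sum_iZ_i^b\big(1\{\check e_{I_i}\le Z_i^{b\top}u\}-\tau\big).
$$
By (10) and the expansion of $H$, for all $|u|\le1$,
$$
\mathbb E^*g^b(u)=\frac1n\sum_i\mathbb E^*Z_i^b\{H(Z_i^{b\top}u)-\tau\}=\bar f\,\Sigma u+O_\prec(\omega(|u|)).
$$
Lemma 1 thus gives $g^b(0)\prec n^{-1/2}$ and $g^b(u)-g^b(0)-\bar f\Sigma u\prec\omega(|u|)$. Put $\hat\psi_j=H(0)-1\{\check e_j\le0\}$, so that $\sum_j\hat\psi_j=0$. By Lemma 2,
$$
\delta^b:=\hat\theta^b-\check\theta=(\bar f\Sigma)^{-1}\frac1n\sum_iZ^b_i\hat\psi_{I_i}+O_\prec(n^{-3/4}),\qquad\delta^b\prec n^{-1/2}.\tag{14}
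$$

**Step 3: reduction to scalar averages.** Let $(\theta',\Theta')$ be either $(\tilde\theta,\tilde\Theta)$ or $(\tilde\theta^b,\tilde\Theta^b)$. In both cases $\|\theta'-\theta\|_\infty\prec n^{-1/4}$, and $\Delta'=\Theta'-\Theta$ is negligible. Define $a'$ and $v'$ from $\Theta'$ as in (2). Then $a'$ is bounded w.h.p., and
$$
v'_{t+1}-v_{t+1}=\Phi_t(v'_t-v_t)+\Delta'_ta'_t .
$$
Hence $\|a'-a\|_1\le C\|\Delta'\|_1\prec n^{-1/2}$.

Define bounded vectors $\lambda_t$ by $\lambda_{m+1}=0$ and $\lambda_t=\beta_t+\Phi_t^\top\lambda_{t+1}$, and put $B_t=\lambda_{t+1}a_t^\top$. Summation by parts gives
$$
\langle a'-a,\theta\rangle=\frac1m\sum_{t<m}\lambda_{t+1}^\top\Delta'_ta'_t=\langle B,\Delta'\rangle+O_\prec(n^{-3/4})=O(h^2)+O_\prec(n^{-3/4}).
$$
The last bound is uniform in $\tau$: the array $B$ is Lipschitz in $\tau$, so a union bound over a grid of mesh $1/n$ suffices. Moreover, $\langle a'-a,\theta'-\theta\rangle\prec n^{-3/4}$. Therefore
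$$
\langle a',\theta'\rangle=\langle a,\theta'\rangle+O(h^2)+O_\prec(n^{-3/4}).
$$
The left side is $T_\tau/m$ or $T^b_\tau/m$.

Next, we have the identities
$$
\tilde\theta-\theta=(W\theta-\theta)+W\delta,
$$
$$
\tilde\theta^b-\tilde\theta=W(W\theta-\theta)+(W^2\delta-W\delta)+(W\kappa)\iota+W\delta^b.
$$
Pair them with $a$. The intercept shift disappears because $a_t^\top\iota=0$. By (7), removing a factor $W$ from a term containing $\delta$ or $\delta^b$ costs $O_\prec(hn^{-1/2})=O_\prec(n^{-3/4})$. So (13) and (14) yield
$$
\frac{T_\tau-\mathrm{CQTE}_\tau}m=\mu+\frac1n\sum_i\xi_i+O(h^2)+O_\prec(n^{-3/4}),\tag{15}
$$
$$
\frac{T^b_\tau-T_\tau}m=\mu_*+\frac1n\sum_i\xi^b_i+O(h^2)+O_\prec(n^{-3/4}).\tag{16}
$$
Here $\xi_i$ is the value of $\xi$ on day $i$, and
$$
\mu=\langle a,W\theta-\theta\rangle,\qquad\mu_*=\langle a,W(W\theta-\theta)\rangle,\qquad \xi_i^b=\frac1m\sum_ta_t^\top(\bar f_t\Sigma_t)^{-1}Z^b_{it}\hat\psi_{I_i,t}.
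$$
Both $\mu$ and $\mu_*$ are $O(h^2)$ by (6). If $\beta\equiv0$, then $B=0$, and the terms written $O(h^2)$ in (15) and (16) are absent.

**Step 4: normal approximation.** Under $\mathbb P^*$ the $\xi_i^b$ are independent and centered, and all their possible values are $O_\prec(1)$. We compute their variance.

The indicators in $\hat\psi_{jt}$ and $\psi_{jt}$ can differ only if $|e_{jt}|\le\max_i|Z_{it}|\,|\check\theta_t-\theta_t|$, and this threshold is $O_\prec(n^{-1/4})$. By (11), $n^{-1}\sum_j|\hat\psi_{jt}-\psi_{jt}|\prec n^{-1/4}$. The DKW inequality for $U_s$, $U_t$ and $\max(U_s,U_t)$ then gives
$$
\frac1n\sum_j\hat\psi_{js}\hat\psi_{jt}=\mathbb E\psi_s\psi_t+O_\prec(n^{-1/4}).
$$
Expand $(\xi_i^b)^2$ as a double sum over $s$ and $t$. Since $I_i$ and $J_i$ are independent, the last display and (10) give
$$
\frac1n\sum_i\mathbb E^*(\xi^b_i)^2=\sigma_{*\tau}^2+O_\prec(n^{-1/4}).\tag{17}
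$$

By the Berry–Esseen theorem and (17), the conditional law of $n^{-1/2}\sum_i\xi^b_i$ is within $O_\prec(n^{-1/4})$ of $N(0,\sigma_{*\tau}^2)$ in Kolmogorov distance. The $\xi_i$ are i.i.d. and centered with bounded third moments, so the law of $n^{-1/2}\sum_i\xi_i$ is within $O(n^{-1/2})$ of $N(0,\sigma_\tau^2)$.

Multiply (15) and (16) by $\sqrt n$. All other terms on their right sides are at most $C(\sqrt nh^2+n^{-1/4+\eta})$ w.h.p. The two normal densities are bounded, so these terms add at most a constant multiple of this amount to the distances. Kolmogorov distance is invariant under rescaling, and the triangle inequality proves the first assertion.

Finally, if the errors are independent of the covariates, then $D_t=\bar f_t\Sigma_t$ and $\xi_*$ has the same law as $\xi$. Thus $\mathcal N_\tau=0$, which gives (3). ∎

### Proof of Theorem 2

Apply (5) to functions of the second argument alone. The argument for $N$ in Step 1 then shows that $n^{-1}\sum_iE_{J_i,t+1}Z_{J_i,t}^\top$ is negligible, and hence so is $\tilde\Theta^\dagger-\Theta$.

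For fixed $t$, apply Lemma 1 under $\mathbb P^*$ to $(Z_{J_i},e_{J_i})$, with $r=1$. To check its hypothesis, put $M=\max_j|Z_j|\prec1$. The expectation in the hypothesis is at most
$$
M^2\iota^\top\{G(\theta+u+sM\iota)-G(\theta+u-2sM\iota)\},
$$
which is $O_\prec(s)$ by (11). The resampled subgradient has conditional mean $g(u)$. So (12) and Lemma 2 give (13) for the resampled days, and Step 3 gives (15) for them. Subtracting,
$$
\frac{T_\tau^\dagger-T_\tau}m=\frac1n\sum_i(\xi_{J_i}-\bar\xi)+O(h^2)+O_\prec(n^{-3/4}),\qquad\bar\xi=\frac1n\sum_j\xi_j\prec n^{-1/2}.
$$

By (4), $n^{-1}\sum_jZ_{js}Z_{jt}^\top\psi_{js}\psi_{jt}$ is within $O_\prec(n^{-1/2})$ of its mean on a grid of levels of mesh $1/n$. Moving $\tau$ by at most $1/n$ changes this average by $O_\prec(n^{-1/2})$, by DKW. It changes the mean by $O(n^{-1/2})$, by Cauchy–Schwarz. Hence the conditional variance of $\xi_{J_i}$ is $\sigma_\tau^2+O_\prec(n^{-1/2})$, and the Berry–Esseen argument of Step 4 finishes the proof. ∎

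### Proofs for the examples

In both examples $a_t=(0,0,1)^\top$ and $\beta\equiv0$. Also $a_t^\top\Sigma_t^{-1}Z_t=4A_t-2$, because $\mathbb EZ_t(4A_t-2)=a_t$. The Gaussian quadrant probability gives $\mathbb E\psi_s\psi_t=(\arcsin\varrho)/(2\pi)$ for $s\ne t$. So for bounded functions $w_t$ of the treatments,
$$
\mathbb E\Big(\frac1m\sum_tw_t\psi_t\Big)^2=\frac{\arcsin\varrho}{2\pi}\,\mathbb E\Big(\frac1m\sum_tw_t\Big)^2+O(1/m).\tag{18}
$$

**Example 1.** The conditional error density at zero is $\{\sqrt{2\pi}(1+A_t)\}^{-1}$. Hence
$$
a_t^\top D_t^{-1}Z_t=\sqrt{2\pi}\,(6A_t-2),\qquad a_t^\top(\bar f_t\Sigma_t)^{-1}Z_t=\tfrac43\sqrt{2\pi}\,(4A_t-2).
$$
Under the daily design, (18) gives the stated limits, and Theorem 1 applies.

Under the alternating design, $m^{-1}\sum_tA_t=1/2$, so $\sigma_\tau^2\to\arcsin\varrho$ and $\sigma_{*\tau}^2\to0$. By (15), $\sqrt nT_\tau/m$ converges in law to $N(0,\arcsin\varrho)$. By (16) and (17), the bootstrap critical value on this scale tends to zero in probability. The rejection probability therefore tends to $1/2$. ∎

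**Example 2.** By (18), both variances are $O(1/m)$. By (17) and Chebyshev's inequality, the random terms in (15) and (16) are $O_p(n^{-5/8+\eta})$. For small $\eta$ this is $o_p(h^2)$. The two laws therefore concentrate within $o(h^2)$ of $\mu$ and $\mu_*$, and it suffices to show that $(\mu_*-\mu)/h^2$ has a nonzero limit.

Put $x=W\gamma-\gamma$ and $k_t=\sum_jK_{tj}$. By symmetry of $K$,
$$
\mu_*-\mu=\frac1m\sum_{t,j}\frac{K_{tj}(x_j-x_t)}{k_t}=-\frac1{2m}\sum_{t,j}K_{tj}(x_j-x_t)\Big(\frac1{k_j}-\frac1{k_t}\Big).
$$
Only indices within $2mh$ of an endpoint contribute to the last sum. At the right endpoint $x_t=O(h^2)$, because $\gamma'(1)=0$, and the contribution is $O(h^3)$. At the left endpoint, put $u=t/(mh)$. Since $\gamma'(0)=1$, we have $k_t/(mh)=k(u)+o(1)$ and $x_t/h=\nu(u)+o(1)$ uniformly, where
$$
k(u)=\int_{-u}^1K(y)\,dy,\qquad\nu(u)=\frac1{k(u)}\int_u^\infty yK(y)\,dy.
$$
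Consequently
$$
\frac{\mu_*-\mu}{h^2}\to-\frac12\int_0^2\!\!\int_0^2K(u-v)\{\nu(u)-\nu(v)\}\Big\{\frac1{k(u)}-\frac1{k(v)}\Big\}\,du\,dv .
$$
Both $\nu$ and $1/k$ are nonincreasing, and strictly decreasing on $[0,1]$. The limit is therefore negative. ∎

### Two lemmas

**Lemma 1.** *Work under either $\mathbb P$ or $\mathbb P^*$, with expectation $\mathsf E$. Let $(z_i,y_i)\in\mathbb R^{d+2}\times\mathbb R$ be independent, and in the case of $\mathbb P$ not dependent on $\tau$. Suppose that $|z_i|\ge1$ and $\|z_i\|_{L^k}\prec1$ for every $k$. Let $1\le r\le n$, and suppose that*
$$
\mathsf E\,|z_i|^21\{|y_i-z_i^\top u|\le s|z_i|\}\prec s\qquad\text{for all }i,\ |u|\le r,\ 1/n\le s\le1.
$$
*Put $Q(u)=n^{-1}\sum_iz_i1\{y_i\le z_i^\top u\}$ and $R=Q-\mathsf EQ$. Then, for all $|u|,|u'|\le r$,*
$$
R(u)\prec n^{-1/2},\qquad R(u)-R(u')\prec(|u-u'|/n)^{1/2}+1/n.
$$

*Proof.* The hypothesis extends to $s>1$ by the moment bound. Choose a $1/n$-net of the ball with polynomially many points. The indicators at $u$ and $u'$ differ only if $|y_i-z_i^\top u|\le|u-u'|\,|z_i|$. Thus (4) and a union bound prove both claims on the net.

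If $u$ is within $1/n$ of a net point $\bar u$, then
$$
|Q(u)-Q(\bar u)|\le\frac1n\sum_i|z_i|\,1\{|y_i-z_i^\top\bar u|\le|z_i|/n\}.
$$
The right side does not depend on $u$. Its mean is $O_\prec(1/n)$ by hypothesis, and it is itself $O_\prec(1/n)$ by (4). So passing to the net changes $R$ by $O_\prec(1/n)$. ∎

**Lemma 2.** *Let $g(u)$ be a subgradient at $u$ of a random convex function on $\mathbb R^{d+2}$. Let $M$ be symmetric, with eigenvalues bounded below by a positive constant. Suppose that $g(0)\prec n^{-1/2}$ and that $g(u)-g(0)-Mu\prec\omega(|u|)$ for all $|u|\le1$. Then every minimizer equals $-M^{-1}g(0)+O_\prec(n^{-3/4})$.*

*Proof.* Put $u_0=-M^{-1}g(0)$ and $s=n^{-3/4+\eta}$, with $0<\eta<1/4$. For all unit vectors $w$ we have $u_0+sw\prec n^{-1/2}$, and therefore
$$
w^\top g(u_0+sw)=s\,w^\top Mw+O_\prec(n^{-3/4}).
$$
W.h.p. this is positive for all $w$. By convexity, the function then increases strictly along every ray from $u_0$ beyond distance $s$. So every minimizer lies within $s$ of $u_0$. ∎
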